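# Eliciting Information from Two Competing Experts and One Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal wants to learn a feature of the distribution of an outcome that she will observe once. A single expert can be induced to report the feature directly only if its level sets are convex. I study two risk-neutral experts who hold the same belief. They simultaneously send an answer and a side message, and one then pays the other. If each attaches $k$ simulated outcomes and at least one list is honest, the real outcome gives the same expected payments as $k+1$ independent observations. The bound on payments grows by the factor $2k+1$, which is optimal. With lists of random length, of mean below one, every weakly continuous real parameter on a separable metric outcome space can be elicited by bounded payments that reward accuracy.

For finitely many outcomes and bounded payments, I give three necessary and sufficient conditions for elicitation. With countably many side messages, each answer must describe a countable union of closed sets. With finitely many, the level sets of a continuous, nowhere locally constant parameter must lie in algebraic hypersurfaces of bounded degree, and the answers to a multiple-choice question must describe closed semialgebraic sets.

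## 1 Introduction

Consider a principal who buys a forecast and can base the payment on only one future observation. A strictly proper scoring rule obtains the expert's whole distribution. Often she needs much less, such as a measure of dispersion, and the whole distribution is too large to transmit.

Lambert (2009) asked whether arbitrary partial information can be obtained directly, and found that little can. A regular continuous parameter must have convex level sets, and the answers to a multiple-choice question must form a power diagram. This excludes the variance, the entropy, and the comparison of two variances. Auxiliary reports do not always help, because some parameters force the expert to disclose his entire distribution.

These obstacles disappear when two experts bet against each other. Take the Gini mean difference $g(p)=\mathbb E|Y-Y'|$, where $Y,Y'\in[0,1]$ are independent with distribution $p$. A single expert's message cannot reveal it without revealing $p$ (Section 2.2). Now ask one expert, Bob, for an estimate $r$ and a point $a$. Ask another, Carol, for an estimate $s$ and a point $b$. When the outcome $y$ occurs, compute
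$$\hat g=|y-a|+|y-b|-|a-b|,$$
and have Carol pay Bob $(s-\hat g)^2-(r-\hat g)^2$.

If Bob draws $a$ from $p$, then $|y-b|$ and $|a-b|$ have the same mean, whatever $b$ is. So $\hat g$ has mean $g(p)$, and Carol cannot bias it. The payment is affine in $\hat g$, so by reporting $r=g(p)$ Bob wins $(s-g(p))^2$ on average. Carol has the same strategy. Both therefore report $g(p)$ in every equilibrium, and the principal pays nothing.

My first result is that this cancellation works for every function of any number of observations, on any outcome space (Theorem 3.1). From it I derive that every weakly continuous real parameter on a separable metric outcome space can be elicited (Theorem 4.1).

I then determine the exact limits of competition. For a finite outcome space and bounded payments, the criteria are as follows. A parameter is called regular if it is continuous and nowhere locally constant.

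| | Regular parameter | Finitely many answers |
|---|---|---|
| One expert, no side message (Lambert) | convex level sets | power diagram |
| Two experts, finitely many side messages | level sets in algebraic hypersurfaces of bounded degree | closed semialgebraic sets |
| Two experts, countably many side messages | no restriction | countable unions of closed sets |

All the schemes take one round, use no randomization by the principal, and balance the budget. The substantive assumption is that both experts are informed about the same distribution. Proposition 2.1 bounds the effect of small departures from it. The experts must also randomize, which is unavoidable. Strict incentives may be weak, and Proposition 3.3 relates their strength to the difficulty of statistical estimation.

Section 2 sets out the model, and Section 3 introduces simulated outcomes. Sections 4 and 5 treat continuous and finite information. Section 6 discusses earlier work, and Section 7 concludes. Proofs are in the appendix.

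## 2 The model

The principal is Alice, and the experts are Bob and Carol. An outcome $\omega$ in a measurable space $\Omega$ is drawn from a distribution $p$ in a class $\mathcal P$. The experts are risk neutral and both believe $p$. Alice knows only $\mathcal P$.

### 2.1 Information sets

Following Lambert, an *information set* $\mathcal S$ is a collection of subsets of $\mathcal P$ that covers $\mathcal P$. Its elements are the permitted announcements. The announcement $A$ is *true* if $p\in A$. Elements may overlap, as they do for medians.

A *parameter* $f:\mathcal P\to\mathbb R$ gives the information set of its level sets $A_r=\{f=r\}$. In that case I write $r$ for the announcement $A_r$.

### 2.2 Compensation schemes

In a *contest*, Bob sends a message $\alpha=(A,u)$ and Carol simultaneously sends $\beta=(B,v)$. Here $A,B\in\mathcal S$, and the *side messages* $u,v$ belong to a set $M$. After the outcome, Carol pays Bob $\Pi(\alpha,\beta,\omega)$. The payments are bounded and treat the experts alike:
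$$\Pi(\alpha,\beta,\omega)=-\Pi(\beta,\alpha,\omega).$$
They are measurable in the side messages and the outcome. If they are not measurable in the announcements, mixed strategies are understood to use countably many announcements. Write $\Pi(\sigma,\tau,p)$ for the expected payment under strategies $\sigma,\tau$.

A contest is **strictly proper** if, for every $p$ and every true $A$, some strategy $\sigma$ announces $A$ with certainty and satisfies
$$\Pi(\sigma,(B,v),p)\ge0\ \text{ for all }(B,v),\qquad\text{with strict inequality if }p\notin B. \tag{2.1}$$
Call such a strategy *honest*. An honest expert never loses on average, and he wins against every false announcement.

A contest *implements* a function $U:\mathcal S\times\mathcal P\to\mathbb R$ if, for each $p$, there is a distribution $\mu_p$ of side messages with
$$\Pi((A,\mu_p),(B,v),p)=U(A,p)-U(B,p)\quad\text{for all }A,B,v. \tag{2.2}$$
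If the maximizers of $U(\cdot,p)$ are exactly the true announcements, the contest is strictly proper. For a parameter $f$, the contest is **accuracy rewarding** if it implements a function $U(r,p)$ that is strictly increasing in $r$ up to $f(p)$ and strictly decreasing afterwards.

**Proposition 2.1.** *Take a strictly proper contest with $|\Pi|\le1$, and fix $p\in\mathcal P$.*

*(i) Any two honest strategies form a Nash equilibrium. In every Nash equilibrium, both announcements are true with probability one.*

*(ii) Suppose instead that the experts have a common prior and private signals, and that the distribution $\tilde p$ of $\omega$ given both signals satisfies $\mathbb E\|\tilde p-p\|_1\le\eta$. Let $\sigma$ be honest for $p$, and put $\ell(\beta)=\Pi(\sigma,\beta,p)$. Then $\mathbb E\,\ell(\alpha)+\mathbb E\,\ell(\beta)\le2\eta$ in every Bayesian equilibrium.*

Side messages alone achieve little. Let $\mathcal P$ be convex. With one expert, the distributions under which a given message is optimal form a convex set. The Gini mean difference equals $2\int F(1-F)$, where $F$ is the distribution function. It is strictly concave, so it is constant on no segment. A message that reveals it must therefore identify $p$.

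The same holds for two experts whose honest strategies are pure, since the distributions under which a message never loses also form a convex set. Both competition and randomization are needed.

### 2.3 Notation

$\Delta(\Omega)$ is the set of all distributions on $\Omega$. A *kernel* is a bounded measurable function $H$ on some $\Omega^m$, and $\bar H(p)$ is its mean under $m$ independent draws from $p$. When $\Omega$ is a separable metric space, $\mathcal P$ has the topology of weak convergence, and "closed" means closed in $\mathcal P$. A countable $\Omega$ is taken to be discrete.

When $|\Omega|=n$, I identify $\Delta(\Omega)$ with a full-dimensional simplex in $\mathbb R^{n-1}$. By homogenization, every polynomial of degree at most $m$ on it equals $\bar H$ for a kernel on $\Omega^m$. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities.

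## 3 Simulated outcomes

Alice would like to evaluate a kernel $H$ on $k+1$ independent outcomes. She has one real outcome and two lists $a,b\in\Omega^k$, and she does not know which list to trust. Define
$$D_H(a,b,\omega)=\sum_{j=0}^{k}H(a_1,\dots,a_j,\omega,b_{j+1},\dots,b_k)-\sum_{j=1}^{k}H(a_1,\dots,a_j,b_j,\dots,b_k), \tag{3.1}$$
and let $\hat H(a,b,\omega)=\frac12D_H(a,b,\omega)+\frac12D_H(b,a,\omega)$.

**Theorem 3.1.** *Let $H$ be a kernel on $\Omega^{k+1}$.*

*(i) Suppose that $\omega$ and the entries of one list are independent draws from $p$. Then $\mathbb E\,\hat H(a,b,\omega)=\bar H(p)$ for every fixed value of the other list. Moreover, $|\hat H|\le(2k+1)\|H\|_\infty$.*

*(ii) The factor $2k+1$ is optimal among all zero-sum games. Let $\Omega=\{-1,1\}$ and let $H$ be the product of its arguments. Suppose that, in a game with payments $G(u,v,\omega)$ and for every $p$, the first player can guarantee at least $\bar H(p)$ and the second can hold him to at most $\bar H(p)$. Then $\|G\|_\infty\ge2k+1$.*

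Formula (3.1) passes from one list to the other, one entry at a time. Each negative term differs from one positive term by having $b_j$ in place of $\omega$. It differs from another by having $a_j$ in place of $\omega$. If either list is honest, one of these two pairings cancels on average, and the remaining term contains only honest draws.

**Corollary 3.2.** *Let $H_{A,B}=-H_{B,A}$ be uniformly bounded kernels on $\Omega^{k+1}$. In the contest*
$$\Pi((A,a),(B,b),\omega)=\hat H_{A,B}(a,b,\omega),$$
*an expert who announces $A$ and draws his list from $p$ receives $\bar H_{A,B}(p)$ on average against every message $(B,b)$.*

*In particular, let $W(A,\omega_0,\dots,\omega_k)$ be a bounded contract for one expert, based on $k+1$ independent observations. Its expected payment is implemented by a contest with one observation and lists of length $k$.*

For the second statement, take $H_{A,B}=W(A,\cdot)-W(B,\cdot)$. The honest way to produce a list does not depend on the kernel or on the opponent's announcement. An expert who knows the answer and can sample from $p$ needs no other knowledge of $p$.

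**Example 3.1.** Suppose that $f=\bar H_1/\bar H_2$ is bounded on $\mathcal P$, where $H_1,H_2$ are kernels on $\Omega^{k+1}$ and $\bar H_2>0$. Take $W(r,\cdot)=2rH_1-r^2H_2$. Against an honest opponent, the report $r$ loses $\bar H_2(p)(r-f(p))^2$, so the contest rewards accuracy. For bounded variables, one simulated outcome suffices for the variance, the covariance and Kendall's tau. Three suffice for the kurtosis, on any class where it is defined and bounded.

The strength of the incentives is governed by statistical estimation.

**Proposition 3.3.** *Let $f$ be a parameter and $\varepsilon>0$.*

*(i) Suppose that, for every $p\in\mathcal P$, an estimator based on $m$ observations is within $\varepsilon$ of $f(p)$ with probability at least $2/3$. Then there is a contest with $|\Pi|\le1$ and lists of length $m-1$ that has the following property. An expert who reports within $\varepsilon$ of $f(p)$ and draws his list from $p$ never loses on average, and he wins at least $1/(6m)$ against every report that errs by more than $5\varepsilon$.*

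*(ii) Suppose that a contest has $|\Pi|\le1$ and $N$ messages in total. Suppose that, for every $p$, some strategy never loses on average and wins at least $\delta>0$ against every report that errs by more than $\varepsilon$. Then a randomized estimator based on $\lceil72\delta^{-2}\log(6N^2)\rceil$ observations is within $\varepsilon$ of $f(p)$ with probability at least $2/3$.*

## 4 Continuous information sets

### 4.1 Lists of random length

Lists of fixed length give polynomial expected payments in Corollary 3.2. To go further, let the experts submit lists of any finite length. An *honest list* consists of $K$ independent draws from $p$, where $K$ is independent of the draws and
$$\mathbb P(K\ge k)=(k+1)^{-2}.$$
Its mean length is $\pi^2/6-1<0.65$.

**Theorem 4.1.** *Let $\Omega$ be a separable metric space. Every weakly continuous parameter $f:\mathcal P\to\mathbb R$ admits an accuracy rewarding contest. The honest strategy is to report $f(p)$ together with an honest list. Payments are continuous in the reports.*

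The proof expands smooth functions of expectations in series of kernels. Theorem 3.1 is applied to each term, with a weight that compensates for lists that are too short. The terms decrease quickly enough for the payments to stay bounded. Sums of such functions can then penalize every false report.

Continuity is more than Alice needs. The next theorem applies to arbitrary information sets.

**Theorem 4.2.** *(i) Let $\Omega$ be a separable metric space. If every element of $\mathcal S$ is a countable union of closed sets, then $\mathcal S$ admits a strictly proper contest. The honest side message is an integer together with an honest list. The integer can be omitted if the elements are closed.*

*(ii) Let $\Omega$ be finite or countable. Then $\mathcal S$ admits a strictly proper contest with countably many side messages if and only if each of its elements is a countable union of closed sets.*

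**Example 4.1.** Let $\mathcal P$ consist of the distributions on $\mathbb R$ with a Lipschitz density, and let Alice ask for a mode. The distributions whose density is $i$-Lipschitz and maximal at $r$ form a closed set, because weak convergence implies pointwise convergence for such densities. The union over $i$ is the announcement "$r$ is a mode." So a contest elicits the mode.

### 4.2 Finitely many side messages

Suppose now that side messages must have bounded length. A collection of sets is *uniformly semialgebraic* if its members can all be described by a bounded number of polynomial inequalities of bounded degree.

**Theorem 4.3.** *Let $\Omega$ be finite, and let $f:\Delta(\Omega)\to\mathbb R$ be continuous and nowhere locally constant. The following are equivalent.*

1. *$f$ admits a strictly proper contest with finitely many side messages.*
2. *There is a number $D$ such that every level set of $f$ lies in the zero set of a nonzero polynomial of degree at most $D$.*
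3. *The level sets of $f$ are uniformly semialgebraic.*

One expert requires level sets that lie in hyperplanes. Two experts replace degree one by any bounded degree. No smoothness is assumed of $f$ or of the payments.

For necessity, fix reports $r$ and $s$. The region where $r$ can beat $s$ is semialgebraic, and its boundary separates $A_r$ from $A_s$. Letting $s$ approach $r$ places $A_r$ in an algebraic hypersurface.

For sufficiency, the difficulty is that one distribution over finitely many side messages must defeat a continuum of false reports. The Positivstellensatz gives an algebraic identity certifying that pieces of two level sets are disjoint. I divide this identity between the experts, so that each can choose his probabilities from his own level set alone.

**Example 4.2.** The implication from 3 to 1 uses only that the level sets are closed and disjoint. It therefore covers every continuous semialgebraic parameter on a finite outcome space, including the mean absolute deviation and the expected shortfall.

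**Example 4.3.** With at least three outcomes, the entropy fails condition 3. Near $(\frac13,\frac23,0)$, its level curve consists of points $(\frac13-x,\frac23+x-t,t)$ with $x\sim t\log(1/t)/\log2$ as $t\downarrow0$. A nonzero semialgebraic germ is asymptotic to a multiple of a power of $t$, so this curve is not semialgebraic. Thus a contest elicits the entropy with less than one simulated outcome on average, but none does so with side messages of bounded length.

## 5 Finite information sets

When there are finitely many announcements and side messages, a contest is a matrix game. I compare it with the most general finite scheme. A *finite mechanism* has any finite number of experts who all believe $p$, finite message sets, and arbitrary payments that depend on the messages and the outcome. It also has a rule that maps each profile of messages to an element of $\mathcal S$.

**Theorem 5.1.** *Let $\Omega$ and $\mathcal S$ be finite, and let $\mathcal P=\Delta(\Omega)$. The following are equivalent.*

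1. *$\mathcal S$ admits a strictly proper contest with finitely many side messages.*
2. *Every element of $\mathcal S$ is closed and semialgebraic.*
3. *There is a finite mechanism such that, for all $p$ and $A$, we have $p\in A$ if and only if some Nash equilibrium under $p$ yields $A$ with probability one.*

So neither further experts nor subsidies enlarge the class. In the contest that I construct, each expert states the signs of the polynomials that define $\mathcal S$, and Corollary 3.2 settles the resulting bets.

**Example 5.1.** Alice asks which of $X$ and $Y$ has the larger variance. Each expert attaches one simulated outcome. If their answers agree, nothing is paid. Otherwise the expert who named $X$ receives
$$(X(\omega)-X(a))(X(\omega)-X(b))-(Y(\omega)-Y(a))(Y(\omega)-Y(b)).$$
If either $a$ or $b$ is drawn from $p$, this has mean $\operatorname{Var}X-\operatorname{Var}Y$, so the contest is strictly proper.

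This question is Lambert's Example 4.2. His other two questions that admit no strictly proper contract, an arbitrary 90% confidence interval and a three-way weather forecast (his Examples 4.3 and 4.4), consist of closed polyhedra. They also satisfy condition 2.

## 6 Related literature

The information sets and the two kinds of incentives come from Lambert (2009), which builds on Lambert, Pennock and Shoham (2008). Later work has sharpened the limits of a single expert. Frongillo and Kash (2021) show that entropies and norms have maximal elicitation complexity. Jia (2026) proves that the $j$th central moment needs $j$ identifiable reports. Heinrich (2014) and Dearborn and Frongillo (2020) give impossibility results for the mode.

The closest positive results give the principal more data. Casalaina-Martin, Frongillo, Morgan and Waggoner (2017) study contracts based on several independent observations. Under smoothness and identifiability assumptions, they also derive algebraic restrictions on level sets, which anticipate condition 2 of Theorem 4.3. Azrieli, Chambers, Healy and Lambert (2025) study how elicitable information grows with the principal's data. Corollary 3.2 makes bounded contracts on independent, identically distributed observations available for an event that happens only once.

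Budget-balanced scoring of several forecasters appears in Kilgour and Gerchak (2004). Implementation theory uses equally informed agents to check one another (Maskin, 1999), but its canonical mechanisms have them name the state, which here is all of $p$. Competing provers appear in Feige and Kilian (1997) and in Irving, Christiano and Amodei (2018). Wei et al. (2021) study the elicitation of samples.

Mertens and Zamir (1977) show that the values of finite zero-sum games, as functions of the prior, form a lattice that contains the polynomials. This gives another route to a version of Theorem 5.1. In Theorem 3.1, one strategy is optimal for all kernels at once, on any outcome space, with a sharp bound on payments. Section 4 relies on these features. Datta (2003) and Levy (2016) represent algebraic and semialgebraic objects by equilibria of games with more players.

Several tools are borrowed. Formula (3.1) is a hybrid argument in the sense of Goldwasser and Micali (1984), and it is doubly robust in the sense of Bang and Robins (2005). Removing bias by random truncation is standard (Rhee and Glynn, 2015), as is the Poisson product in Lemma B.1 (Beskos et al., 2006). Countable unions of closed sets also govern consistent hypothesis testing (Dembo and Peres, 1994).

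## 7 Summary and conclusions

Two equally informed experts can supply the observations that the principal lacks, because each can prevent the other from biasing the payments. Convexity then ceases to restrict what she can ask. On a finite outcome space, the remaining restriction is algebraic when side messages have bounded length, and topological when they are arbitrary finite strings.

The results do not describe how to pool the information of experts whose beliefs differ substantially. An informed expert keeps the guarantee (2.1) against any opponent, but he may earn more by exploiting an uninformed one. I have also not determined the smallest number of side messages that a given parameter requires.

## A Proofs of Sections 2 and 3

### A.1 Proof of Proposition 2.1

I begin with (ii). Let $w$ be Bob's ex ante equilibrium payoff. He can ignore his signal and play $\sigma$. Replacing $\tilde p$ by $p$ changes any expected payment by at most $\|\tilde p-p\|_1$, so $w\ge\mathbb E\,\ell(\beta)-\eta$. The same deviation by Carol gives $-w\ge\mathbb E\,\ell(\alpha)-\eta$. Adding the two inequalities proves (ii).

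For (i), take $\eta=0$. The function $\ell$ is nonnegative, and it is positive at false announcements, so these have probability zero in equilibrium. Two honest strategies each guarantee zero in a zero-sum game, so they form an equilibrium. ∎

### A.2 Proof of Theorem 3.1

*Part (i).* Write (3.1) as $\sum_{j=0}^kP_j-\sum_{j=1}^kQ_j$.

Suppose that $a$ is fixed and that $\omega,b_1,\dots,b_k$ are independent draws from $p$. For $j\ge1$, the terms $P_j$ and $Q_j$ have the same distribution. Hence $\mathbb E D_H=\mathbb E P_0=\bar H(p)$.

Suppose that $b$ is fixed and that $\omega,a_1,\dots,a_k$ are independent draws from $p$. Then $P_{j-1}$ and $Q_j$ have the same distribution. Hence $\mathbb E D_H=\mathbb E P_k=\bar H(p)$.

The claim for $\hat H$ follows by averaging. The bound holds because (3.1) has $2k+1$ terms.

*Part (ii).* Let $p$ put all its mass on $1$, and let $q$ put mass $t\in(0,1)$ on $-1$. Take the first player's strategy for $p$ and the second player's strategy for $q$. Let $S(\omega)$ be the resulting expected payment given $\omega$. The two guarantees give
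$$S(1)\ge1,\qquad(1-t)S(1)+tS(-1)\le(1-2t)^{k+1}.$$
Therefore
$$-\|G\|_\infty\le S(-1)\le\frac{(1-2t)^{k+1}-1+t}{t}.$$
The right side tends to $-(2k+1)$ as $t\downarrow0$. ∎

### A.3 Proof of Proposition 3.3

*Part (i).* Let $T$ be the estimator, and put
$$H_{r,s}=\mathbf 1\{|r-s|>4\varepsilon\}\,\operatorname{sign}(|T-s|-|T-r|).$$
Suppose that $|r-f(p)|\le\varepsilon$. With probability at least $2/3$ we have $|T-r|\le2\varepsilon$. Hence $\bar H_{r,s}(p)\ge1/3$ when $|r-s|>4\varepsilon$, and $\bar H_{r,s}(p)=0$ otherwise. The first case includes every $s$ with $|s-f(p)|>5\varepsilon$. Apply Corollary 3.2 and divide the payments by $2m-1$.

*Part (ii).* Let $\hat p$ be the empirical distribution of the $m$ observations. By Hoeffding's inequality, the matrices $\Pi(\cdot,\cdot,\hat p)$ and $\Pi(\cdot,\cdot,p)$ agree entrywise within $\delta/6$, except with probability at most $N^2e^{-m\delta^2/72}\le1/6$.

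The empirical matrix is antisymmetric, so its game has value zero. Take an optimal strategy $\tau$ of that game, draw a message from $\tau$, and output its report.

Let $\sigma$ be the strategy in the hypothesis. When the matrices agree within $\delta/6$, we have $\Pi(\sigma,\tau,p)\le\delta/6$. Then $\tau$ gives probability at most $1/6$ to reports that err by more than $\varepsilon$. The total probability of error is at most $1/3$. ∎

## B Proofs of Section 4

### B.1 Two lemmas

Call a function $h:\mathcal P\to\mathbb R$ *simulable* if it has an *estimate* $\hat h(a,b,\omega)$ with the following properties. It is a bounded measurable function of two finite lists and an outcome, symmetric in the lists. Its mean is $h(p)$ whenever $a$ is an honest list, $\omega\sim p$ is independent of $a$, and $b$ is fixed.

**Lemma B.1.** *Let $X:\Omega\to\mathbb R^d$ be bounded and measurable, and let $\varphi:\mathbb R^d\to\mathbb R$ be smooth with compact support. Then $h(p)=\varphi(\mathbb E_pX)$ is simulable.*

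*Proof. Step 1: a series of kernels.* Write $\varphi(x)=\int e^{i\xi\cdot x}\psi(\xi)\,d\xi$, where $\psi$ is a Schwartz function. Let $|X|\le R$ and put $\lambda=\lambda(\xi)=1+R^2|\xi|^2$. Define kernels on $\Omega^{k+1}$, which ignore their first argument, by
$$H_k(\omega_0,\dots,\omega_k)=\operatorname{Re}\int\psi(\xi)\,\frac{e^{-\lambda}}{k!}\prod_{l=1}^k\bigl(\lambda+i\,\xi\cdot X(\omega_l)\bigr)\,d\xi .$$
Each factor in the product has modulus at most $(\lambda^2+\lambda)^{1/2}\le\lambda+1$. The fifth moment of a Poisson variable with mean $\lambda+1$ is $O(\lambda^5)$. So, for an absolute constant $C$,
$$\sum_{k\ge0}(k+1)^5\|H_k\|_\infty\le\int|\psi|\sum_{k\ge0}(k+1)^5\,\frac{e^{-\lambda}(\lambda+1)^k}{k!}\,d\xi\le C\int|\psi|\,\lambda^5\,d\xi<\infty. \tag{B.1}$$
The same bound justifies the interchange of sum and integral in
$$\sum_{k\ge0}\bar H_k(p)=\operatorname{Re}\int\psi(\xi)\,e^{-\lambda}\,e^{\lambda+i\xi\cdot\mathbb E_pX}\,d\xi=h(p).$$

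*Step 2: truncation.* Fix a point $o_k\in\Omega^k$ for each $k$. To a list $a$ of length $|a|$, associate the signed measure
$$Q_k^a=\delta_{o_k}+(k+1)^2\,\mathbf 1\{|a|\ge k\}\bigl(\delta_{(a_1,\dots,a_k)}-\delta_{o_k}\bigr)$$
on $\Omega^k$. For every list, it has total mass one and total variation at most $2(k+1)^2$. For an honest list, its expectation is $p^{\otimes k}$. Put
$$\hat h(a,b,\omega)=\sum_{k\ge0}\iint\hat H_k(a',b',\omega)\,Q_k^a(da')\,Q_k^b(db').$$
The $k$th term is at most $8(k+1)^5\|H_k\|_\infty$ in absolute value. By (B.1), the series converges uniformly and is bounded. It is symmetric in $a$ and $b$.

Let $a$ be honest and $b$ fixed. By Theorem 3.1, the $k$th term has mean $\int\bar H_k(p)\,Q_k^b(db')=\bar H_k(p)$. Summing over $k$ completes the proof. ∎

**Lemma B.2.** *Let $\Omega$ be a separable metric space and let $F\subseteq\mathcal P$ be closed. There is a simulable function $L_F\ge0$ whose zero set is $F$, with an estimate satisfying $|\hat L_F|\le1$.*

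*Proof.* If $F=\mathcal P$, take zero. Otherwise let $q\notin F$. There are a bounded continuous vector $X$ and an open ball around $\mathbb E_qX$ that contains no $\mathbb E_pX$ with $p\in F$. Take a smooth $\varphi\ge0$ that is supported in this ball and positive at its center. Then $h_q(p)=\varphi(\mathbb E_pX)$ is continuous, vanishes on $F$, and is positive at $q$. It is simulable by Lemma B.1.

The weak topology is separable and metrizable (Parthasarathy, 1967, Theorem II.6.2). So countably many of the open sets $\{h_q>0\}$ cover $\mathcal P\setminus F$. Call the corresponding functions $h_1,h_2,\dots$, and choose $c_j>0$ with $\sum_jc_j\|\hat h_j\|_\infty\le1$. Take $L_F=\sum_jc_jh_j$ and $\hat L_F=\sum_jc_j\hat h_j$. ∎

### B.2 Proof of Theorem 4.1

For rational $t$, let $L_t^+=L_{\{f\le t\}}$ and $L_t^-=L_{\{f\ge t\}}$. These are positive exactly where $f>t$ and where $f<t$, respectively. Choose weights $c_t>0$ with sum one, let $\rho(x)=\tanh(\max(x,0))$, and put
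$$U(r,p)=-\sum_{t\in\mathbb Q}c_t\bigl[\rho(t-r)L_t^+(p)+\rho(r-t)L_t^-(p)\bigr].$$
Replacing each $L_t^\pm$ by its estimate gives a function $\hat U_r(a,b,\omega)$. It is bounded by one, and it is continuous in $r$ by uniform convergence. The contest
$$\Pi((r,a),(s,b),\omega)=\hat U_r(a,b,\omega)-\hat U_s(a,b,\omega)$$
implements $U$ with honest lists.

Let $r<r'\le f(p)$. The terms containing $L_t^-$ vanish at both reports. Also $\rho(t-r)\ge\rho(t-r')$ for every $t$. For rational $t\in(r,r')$, this inequality is strict and $L_t^+(p)>0$. Hence $U(r,p)<U(r',p)$. The case $f(p)\le r'<r$ is symmetric. ∎

### B.3 Proof of Theorem 4.2

*Part (i).* Write $A=\bigcup_{i\ge1}F_{A,i}$ with each $F_{A,i}$ closed. Put
$$\Pi((A,i,a),(B,j,b),\omega)=\hat L_{F_{B,j}}(a,b,\omega)-\hat L_{F_{A,i}}(a,b,\omega).$$
If $p\in A$, the expert chooses $i$ with $p\in F_{A,i}$ and submits an honest list. Against $(B,j,b)$ he receives $L_{F_{B,j}}(p)$ on average. This is nonnegative, and it is positive when $p\notin B$. If the elements are closed, one index suffices.

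*Part (ii).* A countable $\Omega$ has countably many finite lists, so (i) gives sufficiency.

For necessity, scale the payments so that $|\Pi|\le1$, and fix $A$. For each $p\in A$, choose an honest strategy $\sigma_p$ that announces $A$. For $u\in M$ and an integer $l\ge1$, let $A_{u,l}$ be the set of $p\in A$ for which $\sigma_p$ sends $u$ with probability at least $1/l$. These countably many sets cover $A$. It remains to show that their closures lie in $A$.

Let $q\notin A$, and let $\tau$ be honest for $q$. Then $c=\Pi(\tau,(A,u),q)$ is positive. For every $p\in A_{u,l}$, (2.1) gives
$$\Pi(\tau,\sigma_p,q)\ge c/l,\qquad\Pi(\tau,\sigma_p,p)\le0.$$
Hence $\|p-q\|_1\ge c/l$. On a countable discrete space, weak convergence of distributions is convergence in $\|\cdot\|_1$. So $q$ is not in the closure of $A_{u,l}$. ∎

### B.4 Proof of Theorem 4.3

Let $d=|\Omega|-1$ and write $\Delta$ for the simplex in $\mathbb R^d$. I use four facts from real algebraic geometry. BCR stands for Bochnak, Coste and Roy (1998).

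**(F1)** The sets defined by one first-order formula over the reals, as its real parameters vary, are uniformly semialgebraic. So are the unions of connected components of members of such a collection. (Quantifier elimination and cylindrical decomposition; BCR, Chapters 2 and 5.)

**(F2)** The Hausdorff limits of a uniformly semialgebraic collection of nonempty compact subsets of $\Delta$ are uniformly semialgebraic. (Bröcker, 1992; Lion and Speissegger, 2004.)

**(F3)** For every uniformly semialgebraic collection of closed sets, there is an integer $c$ such that each member is a union of $c$ sets of the form $\{g_1\ge0,\dots,g_c\ge0\}$, with polynomials of degree at most $c$. (Finiteness theorem; BCR, Theorem 2.7.2.)

**(F4)** Suppose that the system $g_1\ge0,\dots,g_t\ge0$ has no solution in $\mathbb R^d$. Then $-1=\sum_{I\subseteq\{1,\dots,t\}}s_I\prod_{l\in I}g_l$ for some sums of squares $s_I$. Their degrees are bounded in terms of $d$, $t$ and the degrees of the $g_l$. (Positivstellensatz; BCR, Theorem 4.4.2.)

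The uniform bounds in (F3) and (F4) follow from the cited theorems by the compactness theorem of first-order logic. Both theorems hold over every real closed field, and for a fixed bound each conclusion is a first-order statement about the coefficients.

**1 implies 2.** For distinct values $r,s$ of $f$, let $G_{r,s}$ be the set of $p\in\Delta$ for which some distribution $\mu$ on $M$ satisfies
$$\Pi((r,\mu),(s,v),p)>0\quad\text{for all }v\in M.$$
By (2.1), $G_{r,s}$ contains $A_r$. It is disjoint from $A_s$, because there an honest strategy announcing $s$ beats every message announcing $r$.

The sets $G_{r,s}$ are defined by one formula whose parameters are $|M|^2|\Omega|$ payments. By (F1), membership in $G_{r,s}$ is determined by the signs of boundedly many polynomials of bounded degree. Let $g_{r,s}$ be the product of those that are not identically zero, scaled so that its coefficient vector has norm one. Its degree is at most a constant $D_0$. Along a segment on which $g_{r,s}$ has no zero, membership in $G_{r,s}$ does not change. So $g_{r,s}$ has a zero on every segment from $A_r$ to $A_s$.

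Fix $r<\max f$. Choose $s_j\downarrow r$ so that $g_{r,s_j}$ converges to a polynomial $g^+$, which is nonzero. Let $p\in A_r$ be a limit of points $q$ with $f(q)>r$. For any such $q$, the segment $[p,q]$ meets $A_{s_j}$ for all large $j$. It therefore contains a zero of $g_{r,s_j}$ for all large $j$, and hence a zero of $g^+$. Letting $q\to p$ gives $g^+(p)=0$. If $r=\max f$, put $g^+=1$.

Define $g^-$ in the same way from values below $r$. Since $f$ is nowhere locally constant, each point of $A_r$ is a limit of points with $f>r$ or of points with $f<r$. Thus $g^+g^-$ vanishes on $A_r$. It is nonzero and has degree at most $2D_0$.

**2 implies 3.** For a value $s>\min f$, let $g_s$ be a nonzero polynomial of degree at most $D$ that vanishes on $A_s$. Each connected component of $\Delta\setminus\{g_s=0\}$ lies in $\{f<s\}$ or in $\{f>s\}$. The zero set of $g_s$ is nowhere dense in $\Delta$. So the closure $K_s$ of $\{f<s\}$ is the closure of a union of these components. By (F1), the sets $K_s$ are uniformly semialgebraic.

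For $r<s$ we have $\{f\le r\}\subseteq K_s\subseteq\{f\le s\}$. As $s\downarrow r$, the compact sets $K_s$ decrease to $\{f\le r\}$, so they converge to it in the Hausdorff metric. By (F2), the sets $\{f\le r\}$ are uniformly semialgebraic. (For $r=\max f$ the set is $\Delta$.) The same holds for the sets $\{f\ge r\}$, and hence for the intersections $A_r$.

**3 implies 1.** By (F3), each $A_r$ is a union of $c$ *pieces*, each defined in $\mathbb R^d$ by $c$ weak inequalities of degree at most $c$. Fix these descriptions. A side message is a triple $(i,I,a)$, where $i$ is the number of a piece, $I\subseteq\{1,\dots,c\}$, and $a\in\Omega^k$. The length $k$ is chosen below. If the two reports are equal, nothing is paid.

Let $r<s$. Let piece $i$ of $A_r$ be defined by $g_1,\dots,g_c$, and piece $j$ of $A_s$ by $g'_1,\dots,g'_c$. Write $g_I=\prod_{l\in I}g_l$ and $g'_J=\prod_{l\in J}g'_l$. The two pieces are disjoint, so (F4) gives sums of squares $w_{I,J}$ with
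$$\sum_{I,J}w_{I,J}\,g_I\,g'_J=-1. \tag{B.2}$$
Define
$$h_{I,J}=\sum_{I'}w_{I',J}\,g_{I'}-\sum_{J'}w_{I,J'}\,g'_{J'}.$$
The degrees of these polynomials are bounded independently of $r,s,i,j$. Choose $k$ so that they are at most $k+1$, and write $h_{I,J}=\bar H_{I,J}$ with kernels on $\Omega^{k+1}$. The expert who sends $(r,i,I,a)$ receives $\hat H_{I,J}(a,b,\omega)$ from the expert who sends $(s,j,J,b)$.

The honest strategy reports $f(p)$ and names a piece that contains $p$. It chooses the subset with probability proportional to the corresponding product of that piece's polynomials, evaluated at $p$. These products are nonnegative, and the empty product is one. It then draws the list from $p$, independently. None of these choices depends on the opponent's report.

Suppose that the honest expert has the lower report $r$, and let $Z=\sum_Ig_I(p)$. Evaluate all polynomials at $p$. By Theorem 3.1 and (B.2), against $(s,j,J,b)$ he receives on average
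$$\sum_I\frac{g_I}{Z}\,h_{I,J}=\sum_{I'}w_{I',J}\,g_{I'}+\frac1Z>0.$$
Suppose that he has the higher report $s$, and let $Z'=\sum_Jg'_J(p)$. Against $(r,i,I,a)$ he pays on average
$$\sum_J\frac{g'_J}{Z'}\,h_{I,J}=-\frac1{Z'}-\sum_{J'}w_{I,J'}\,g'_{J'}<0.$$
So (2.1) holds. Finally, each pair $\{r,s\}$ involves finitely many payments. Multiplying them by a positive constant that depends only on the pair gives $|\Pi|\le1$ and preserves (2.1). ∎

## C Proof of Theorem 5.1

**1 implies 3.** Use the contest, and let Alice adopt Bob's announcement. Proposition 2.1 gives the required equivalence.

**3 implies 2.** Fix $A$. Consider the pairs consisting of a distribution $p$ and a Nash equilibrium under $p$ that yields $A$ with probability one. They form a subset of a product of simplices, defined by finitely many polynomial equations and weak inequalities. This set is compact and semialgebraic, and $A$ is its projection. So $A$ is closed, and it is semialgebraic by (F1).

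**2 implies 1.** By (F3), there are polynomials $g_1,\dots,g_t$ such that every $A\in\mathcal S$ is a finite union of sets of the form $\{p\in\Delta:g_l(p)\ge0\text{ for }l\in L\}$. For $e\in\{0,1\}^t$, let
$$C_e=\{p\in\Delta:\ g_l(p)\ge0\text{ if }e_l=1,\ \ g_l(p)\le0\text{ if }e_l=0\}.$$
Define
$$U((A,e),p)=\begin{cases}\sum_le_l\,g_l(p)&\text{if }C_e\subseteq A,\\-1&\text{otherwise.}\end{cases}$$
These are finitely many polynomials in $p$. By Corollary 3.2, a contest with lists of fixed length implements $U$, with the pairs $(A,e)$ as announcements. Regard $e$ as part of the side message.

Put $U^*(p)=\sum_l\max(g_l(p),0)$. Then $U((A,e),p)\le U^*(p)$, with equality exactly when $p\in C_e\subseteq A$. So every false announcement scores strictly less than $U^*(p)$.

Now let $p\in A$, and set $e_l=1$ exactly when $g_l(p)\ge0$. Then $p\in C_e$. One of the sets in the union that defines $A$ contains $p$, and that set contains $C_e$. Hence $C_e\subseteq A$, and $(A,e)$ attains $U^*(p)$. By (2.2), sending $(A,e)$ with a list drawn from $p$ satisfies (2.1). ∎
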